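# Sharp deficiency bounds and the finite-population threshold for the multivariate inverse hypergeometric distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling without replacement from $N$ objects until the $n$-th failure produces the $d$-variate inverse hypergeometric (MIH) distribution. Ouimet showed that, when all category probabilities are at least $b$ and $N\ge n^3/d$, the MIH experiment is within Le Cam distance $C_b\,d/\sqrt n$ of a normal experiment. We prove that, for $b\le 1/(4d)$ and large $n$, this distance is
$$\min\Big\{1,\ \sqrt{d/(nb)}+\sqrt d\,n/(Nb)\Big\}$$
up to universal constants. Thus the population size needed for the rate $n^{-1/2}$ has order exactly $n^{3/2}$. A finite-population correction of the covariance removes the second term. We also find the exact asymptotic deficiency between the MIH and negative multinomial (NM) experiments. In high dimension it is governed by the effective dimension $2nd/(d+2n)$.

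**Keywords:** comparison of experiments, deficiency, finite-population correction, Hellinger distance, multivariate inverse hypergeometric distribution, negative multinomial distribution.

**MSC 2020:** 62B15, 62E20.

## 1. Introduction

Consider $N$ objects divided into $d+1$ categories with proportions $p_1,\dots,p_d$ and $q$. Objects in the last category are called failures. Draw without replacement and stop at the $n$-th failure. The counts in the first $d$ categories then have the multivariate inverse hypergeometric (MIH) distribution. Drawing with replacement gives the negative multinomial (NM) distribution instead. The NM model and its normal approximation are easier to use, and Le Cam's deficiency measures the cost of using them.

Carter [3] bounded the deficiencies between multinomial and normal experiments. Related bounds were obtained by Ouimet [4] for the multivariate hypergeometric distribution, and by Genest and Ouimet [2] for the NM distribution. For the MIH distribution, the best result known to us is Proposition 3 of Ouimet [1]: if all proportions are at least $b$ and $N\ge n^3/d$, then both deficiencies relative to the normal experiment with the NM mean and covariance are at most $C_b\,d/\sqrt n$. That paper gives no lower bound. Since necessarily $d<1/b$, the unspecified constant $C_b$ also leaves the role of the dimension open.

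Our main result, Proposition 4, determines the order of this Le Cam distance in all four parameters. It replaces the condition $N\ge n^3/d$ by $N\ge n^{3/2}/\sqrt b$, shows that the exponent $3/2$ is optimal, and gives the exact asymptotic distance for smaller populations. It rests on Proposition 3, which answers the question that motivates [1] by computing the asymptotic deficiency between the NM and MIH experiments. When $d$ is comparable to $n$ or larger, the random sample size can absorb part of the difference between the two sampling schemes, and leaving the data unchanged is no longer optimal.

Several ingredients have precedents. Jittering and rounding are used as in [3]. Our lower bound of order $\sqrt{d/(nb)}$ compares Bayes risks under a nonuniform product prior, following Ray and Schmidt-Hieber [5], who build on Brown and Zhang [6]. The function $\psi_d$ below is the classical deficiency between two Gaussian shift experiments [7], which also arises in the study of additional observations; see Mammen [8]. Proposition 2(a) is an inverse-sampling counterpart of the fixed-sample bounds in [9, 10]. Its beta–gamma comparison uses a density ratio, as in [11].

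Section 2 fixes the notation. Section 3 contains the statements, and Section 4 their proofs.

## 2. Definitions

Let $\boldsymbol p\in N^{-1}\mathbb N^d$ and $p_{d+1}=q=1-\|\boldsymbol p\|_1>0$. Put
$$M_i=Np_i,\quad M=M_{d+1}=Nq,\quad \boldsymbol\rho=\boldsymbol p/q,\quad t=\frac nM,\quad \kappa^2=\frac1n\Big(d+\sum_{i=1}^d\frac1{\rho_i}\Big).$$
Thus $t$ is the sampling fraction. As in [1], we always assume $t\le1/2$.

With $k_{d+1}=n$ and $k_+=n+\|\boldsymbol k\|_1$, the MIH and NM probability mass functions are
$$P_{\boldsymbol p}(\boldsymbol k)=\frac n{k_+}\binom N{k_+}^{-1}\prod_{i=1}^{d+1}\binom{M_i}{k_i},\qquad Q_{\boldsymbol p}(\boldsymbol k)=\frac n{k_+}\,k_+!\prod_{i=1}^{d+1}\frac{p_i^{k_i}}{k_i!}.\tag{1}$$
We regard both as laws on $\mathbb Z^d$ and write $\boldsymbol K\sim P_{\boldsymbol p}$, $\boldsymbol L\sim Q_{\boldsymbol p}$. The vector $\boldsymbol L$ has mean $n\boldsymbol\rho$ and covariance $n\Sigma_{\boldsymbol p}$, where
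$$\Sigma_{\boldsymbol p}=\operatorname{diag}(\boldsymbol\rho)+\boldsymbol\rho\boldsymbol\rho^\top,\qquad \Sigma_{\boldsymbol p}^{-1}=\operatorname{diag}(\boldsymbol\rho)^{-1}-q\boldsymbol 1\boldsymbol 1^\top.$$
The minus sign printed in the definition of $\Sigma_{\boldsymbol p}$ in [1] is a misprint; compare [2].

For $b\in(0,1)$ with $t_b:=n/(Nb)\le1/2$, let
$$\Theta_b=\{\boldsymbol p\in N^{-1}\mathbb N^d:\min(p_1,\dots,p_d,q)\ge b\}.$$
This set is empty if $b>1/(d+1)$. Our lower bounds assume $b\le1/(4d)$. We consider four experiments indexed by $\Theta_b$:
$$\mathscr P_b=\{P_{\boldsymbol p}\},\qquad \mathscr N_b=\{Q_{\boldsymbol p}\},$$
$$\mathscr Q_b=\{\mathrm N(n\boldsymbol\rho,n\Sigma_{\boldsymbol p})\},\qquad \mathscr Q_b^{\rm c}=\{\mathrm N(n\boldsymbol\rho,(1-t)n\Sigma_{\boldsymbol p})\}.$$
The experiments compared in [1] are $\mathscr P_b$ and $\mathscr Q_b$.

The total variation norm $\|\cdot\|$ is half the $L^1$ norm, and the Hellinger distance is given by $\mathcal H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Distances between random variables refer to their laws. For $\mathscr E=\{E_{\boldsymbol p}\}$ and $\mathscr F=\{F_{\boldsymbol p}\}$, set
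$$\delta(\mathscr E,\mathscr F)=\inf_{\mathcal K}\sup_{\boldsymbol p}\|\mathcal KE_{\boldsymbol p}-F_{\boldsymbol p}\|,\qquad \Delta(\mathscr E,\mathscr F)=\max\{\delta(\mathscr E,\mathscr F),\delta(\mathscr F,\mathscr E)\},$$
where $\mathcal K$ ranges over Markov kernels. Under any prior and any zero–one loss, the success probability of a rule in $\mathscr F$ exceeds the best success probability in $\mathscr E$ by at most $\delta(\mathscr E,\mathscr F)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $F_d$ be the $\chi^2_d$ distribution function. Define
$$\psi_d(s)=\|\mathrm N(0,I_d)-\mathrm N(0,(1-s)I_d)\|=\sup_{r>0}\Big\{F_d\Big(\frac r{1-s}\Big)-F_d(r)\Big\}.$$
Its derivative at zero is $c_d=\{d/(2e)\}^{d/2}/\Gamma(d/2)\asymp\sqrt d$.

The letters $c,C$ denote positive universal constants, which may change from line to line. Unless stated otherwise, the constants in $\mathcal O$ and $\asymp$ are universal too. Limits are taken along arbitrary sequences in which all parameters may vary.

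## 3. Results

We begin with a local approximation. It uses a cancellation that reduces the leading term of the log-ratio from order $n^2/N$ to order $n/N$.

**Proposition 1 (Local approximation).** Let $x_i=k_i/M_i$ and $\chi^2=(\boldsymbol k-n\boldsymbol\rho)^\top(n\Sigma_{\boldsymbol p})^{-1}(\boldsymbol k-n\boldsymbol\rho)$. If $t\le1/4$ and $0\le x_i\le2t$ for all $i$, then
$$\log\frac{P_{\boldsymbol p}(\boldsymbol k)}{Q_{\boldsymbol p}(\boldsymbol k)}=\frac t2(d-\chi^2)+\mathcal O\Big\{\sum_{i=1}^d|x_i-t|+t^2(d+\chi^2+\kappa^2)\Big\}.$$

**Proposition 2 (Hellinger and total variation bounds).** Let $\boldsymbol U$ be uniform on $(-1/2,1/2)^d$ and independent of $\boldsymbol K,\boldsymbol L$.

(a) $\mathcal H(P_{\boldsymbol p},Q_{\boldsymbol p})\le C\sqrt d\,t$.

(b) The laws of $\boldsymbol K+\boldsymbol U$ and $\boldsymbol L+\boldsymbol U$ are within total variation $C\kappa$ of $\mathrm N(n\boldsymbol\rho,(1-t)n\Sigma_{\boldsymbol p})$ and $\mathrm N(n\boldsymbol\rho,n\Sigma_{\boldsymbol p})$, respectively.

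(c) If $\kappa\to0$, then $\|P_{\boldsymbol p}-Q_{\boldsymbol p}\|=\{1+o(1)\}\psi_d(t)$.

Part (a) improves the corresponding bound of [1] by a factor $\sqrt N$. The next result optimizes over all kernels.

**Proposition 3 (Deficiencies between MIH and NM experiments).**

(a) $\delta(\mathscr P_b,\mathscr N_b)=0$ and $\delta(\mathscr N_b,\mathscr P_b)\le C\sqrt d\,t_b$.

(b) If $b\le1/(4d)$ and $d/n\to0$, then, however fast $N$ grows,
$$\delta(\mathscr N_b,\mathscr P_b)=\{1+o(1)\}\,\psi_d\Big(\frac n{Nb}\Big).$$

(c) If $b\le1/(4d)$, $d\to\infty$ and $d=o(n^{3/2})$, then
$$\delta(\mathscr N_b,\mathscr P_b)=2\Phi\Big(\frac n{2Nb}\sqrt{\frac{nd}{d+2n}}\Big)-1+o(1).$$

By the central limit theorem, $\psi_d(s)=2\Phi(s\sqrt{d/8})-1+o(1)$ as $d\to\infty$. So (c) has the form of (b), with $d$ replaced by $2nd/(d+2n)$.

We now state the main result.

**Proposition 4 (Sharp deficiency bounds for the normal experiments).** Put
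$$A=\sqrt{\frac d{nb}},\qquad B=\frac{\sqrt d\,n}{Nb}.$$

(a) For every $N\ge2n/b$,
$$\delta(\mathscr P_b,\mathscr Q_b)\le CA,\qquad \delta(\mathscr Q_b,\mathscr P_b)\le C(A+B),\qquad \Delta(\mathscr P_b,\mathscr Q_b^{\rm c})\le CA.$$

(b) There is a universal $n_0$ such that, for $n\ge n_0$ and $b\le1/(4d)$,
$$\Delta(\mathscr P_b,\mathscr Q_b)\asymp\min(1,A+B),\qquad \Delta(\mathscr P_b,\mathscr Q_b^{\rm c})\asymp\min(1,A).$$

(c) If $b\le1/(4d)$, $A\to0$ and $B/A\to\infty$, then
$$\Delta(\mathscr P_b,\mathscr Q_b)=\{1+o(1)\}\,\psi_d\Big(\frac n{Nb}\Big).$$

Note that $B\le A$ exactly when $N\ge n^{3/2}/\sqrt b$. Since $d<1/b$, part (a) contains Proposition 3 of [1]. The following thresholds are immediate from Propositions 3 and 4.

**Corollary 1.** Let $n\to\infty$ and $b\le1/(4d)$.

(i) For fixed $d$ and $b$, the sequence $\sqrt n\,\Delta(\mathscr P_b,\mathscr Q_b)$ is bounded if and only if $n^{3/2}/N$ is bounded. If $n\ll N\ll n^{3/2}$, then $\Delta(\mathscr P_b,\mathscr Q_b)\sim c_d\,n/(Nb)$.

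(ii) $\Delta(\mathscr P_b,\mathscr Q_b)\to0$ if and only if $nb\gg d$ and $Nb\gg n\sqrt d$. For $\mathscr Q_b^{\rm c}$, the first condition alone is necessary and sufficient.

(iii) If $d=o(n^{3/2})$, then $\Delta(\mathscr P_b,\mathscr N_b)\to0$ if and only if $Nb\gg n\sqrt{\min(d,n)}$.

**Remark 1.** The lower bounds in Proposition 4 are proved for $\delta(\mathscr Q_b,\mathscr P_b)$ and $\delta(\mathscr Q_b^{\rm c},\mathscr P_b)$. We do not claim that the bounds on the opposite deficiencies are sharp. The leading constant when $B/A$ is bounded, and the range of $d$ beyond Proposition 3(c), are not treated.

## 4. Proofs

We use two standard Gaussian estimates. Pinsker's inequality gives
$$\|\mathrm N(\boldsymbol m_1,S_1)-\mathrm N(\boldsymbol m_0,S_0)\|\le C|S_0^{-1/2}(\boldsymbol m_1-\boldsymbol m_0)|+C\|S_0^{-1/2}(S_1-S_0)S_0^{-1/2}\|_F,\tag{2}$$
where $|\cdot|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. Next, let $\phi_{\boldsymbol h,v}$ be the density of $\mathrm N(\boldsymbol h,vI_d)$, and put
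$$D_{\boldsymbol h}(\boldsymbol z)=\frac{d-|\boldsymbol z-\boldsymbol h|^2}{2\sqrt d}\,\phi_{\boldsymbol h,1}(\boldsymbol z),\qquad\text{so that}\quad \|D_{\boldsymbol h}\|=\frac{c_d}{\sqrt d}\asymp1.$$
Since $\|\partial_v^2\phi_{\boldsymbol h,v}\|\le Cd$ for $v\in[1/2,3/2]$, Taylor's formula gives
$$\|\phi_{\boldsymbol h,1-u/\sqrt d}-\phi_{\boldsymbol h,1}-uD_{\boldsymbol h}\|\le Cu^2,\qquad |u|\le1/2.\tag{3}$$
On $[0,1/2]$, the increasing function $\psi_d$ is therefore $C\sqrt d$-Lipschitz, and
$$\psi_d(s)=c_ds+\mathcal O(ds^2),\qquad \psi_d(s)\asymp\min(1,\sqrt d\,s).\tag{4}$$
By Chebyshev's inequality, $\psi_d(s)\to1$ if $\sqrt d\,s\to\infty$. In asymptotic arguments we pass to subsequences freely.

**Lemma 1 (Mixture representations).** Let $T\sim\mathrm{Beta}(n,M-n+1)$, and let $T'$ be gamma with shape $n$ and rate $M$.

(i) One may realize $\boldsymbol K$ with independent $\mathrm{Bin}(M_i,T)$ coordinates given $T$, and $\boldsymbol L$ with independent $\mathrm{Poi}(M_iT')$ coordinates given $T'$.

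(ii) The laws of $T$ given $\boldsymbol K$ and of $T'$ given $\boldsymbol L$ do not depend on $\boldsymbol p$. Hence $T$ and $T'$ may be treated as observed.

(iii) $\mathsf E(T-t)^2\le2t^2/n$. Moreover, $T$ and $T'$ are within total variation $C/\sqrt n$ of $\mathrm N(t,(1-t)t^2/n)$ and $\mathrm N(t,t^2/n)$, respectively.

**Proof.** Give the objects independent uniform arrival times, and let $T$ be the arrival time of the $n$-th failure. For sampling with replacement, give each object a unit-rate Poisson process instead. This proves (i). The conditional laws in (ii) are $\mathrm{Beta}(k_+,N-k_++1)$ and the gamma law with shape $k_+$ and rate $N$.

The moment bound follows from the beta moments. Let $s^2=(1-t)t^2/n$. Stirling's formula at $x=t$, and Taylor expansion of $(n-1)\log x+(M-n)\log(1-x)$, show that $(T-t)/s$ has density
$$\phi(z)\big[1+\mathcal O\{(1+|z|^3)/\sqrt n\}\big],\qquad |z|\le n^{1/6},$$
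for large $n$. Integrating the positive part of the normal density minus this density proves the bound for $T$. The argument for $T'$ is the same. ∎

The normal experiments have a parallel representation. For $\nu\in\{1,1-t\}$, take $\tau\sim\mathrm N(t,\nu t^2/n)$ and independent standard normal variables $Z_i$. Then
$$(X_i)_{i\le d}=\big(M_i\tau+\sqrt{\nu M_it}\,Z_i\big)_{i\le d}\sim\mathrm N(n\boldsymbol\rho,\nu n\Sigma_{\boldsymbol p}).\tag{5}$$

Write $H_3(z)=z^3-3z$. Suppose that $x\le3/4$ and that $\sigma^2=mx(1-x)$ is large. For $z=(k-mx)/\sigma$ with $|z|\le2\sigma^{1/3}$, Stirling's formula gives the usual expansion
$$\mathrm{Bin}(k;m,x)=\frac{\phi(z)}\sigma\exp\Big\{\frac{1-2x}{6\sigma}H_3(z)+\mathcal O\Big(\frac{1+z^4}{\sigma^2}\Big)\Big\}.\tag{6}$$
It also holds for the Poisson law with mean $\sigma^2$, with $x=0$ in the exponent. Let $[y]$ denote the integer nearest to $y$, and introduce the Cornish–Fisher polynomial
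$$\Psi(\lambda,w)=\lambda+\sqrt\lambda\,w+(w^2-1)/6.$$

**Lemma 2.** Let $X$ have mean $\lambda>0$ and be either $\mathrm{Bin}(m,x)$ with $x\le3/4$, or Poisson, in which case set $x=0$. Independently of $X$, let $U$ be uniform on $(-1/2,1/2)$ and let $V$ be a sum of two independent such uniforms. Put $Y=\Psi(\lambda,\sqrt{1-x}\,Z)$, with $Z$ standard normal. Then
$$\mathcal H\big(X+U,\mathrm N(\lambda,\lambda(1-x))\big)\le\frac C{\sqrt\lambda},\qquad \mathcal H(X+V,Y)+\mathcal H(X,[Y])\le C\Big(\frac1\lambda+\frac x{\sqrt\lambda}\Big).$$

**Proof.** We may assume that $\sigma^2=\lambda(1-x)$ is large. Standardize all variables by subtracting $\lambda$ and dividing by $\sigma$. By Bernstein's inequality and Gaussian tail bounds, each has mass $\mathcal O(\sigma^{-4})$ outside the window $|z|\le\sigma^{1/3}$.

Inside the window, (6) shows that the density of $X+U$ is $\phi(z)[1+\mathcal O\{(1+|z|^3)/\sigma\}]$. This gives the first bound.

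Let $F(z)=\phi(z)\exp\{(1-2x)H_3(z)/(6\sigma)\}$. On the window, $F\asymp\phi$ and $|F''|\le C(1+z^2)\phi$. The density of $X+V$ interpolates (6) linearly, so it equals $F(z)[1+\mathcal O\{(1+z^4)/\sigma^2\}]$.

The standardized version of $Y$ is $Z+\{(1-x)Z^2-1\}/(6\sigma)$. The decreasing branch of this quadratic has probability $\mathcal O(\sigma^{-4})$. On the increasing branch, the change of variables gives the density
$$\phi(z)\exp\Big\{\frac{(1-x)(z^3-2z)-z}{6\sigma}+\mathcal O\Big(\frac{1+z^4}{\sigma^2}\Big)\Big\}=F(z)\Big[1+\mathcal O\Big\{(1+z^4)\Big(\frac1{\sigma^2}+\frac x\sigma\Big)\Big\}\Big].$$
By the bound on $F''$, averaging over a centered interval of length $1/\sigma$ preserves this estimate. Squaring and integrating, or summing, the relative errors proves the remaining bounds. ∎

**Proof of Proposition 1.** By (1),
$$\log\frac{P_{\boldsymbol p}(\boldsymbol k)}{Q_{\boldsymbol p}(\boldsymbol k)}=\sum_{i=1}^{d+1}\sum_{j=0}^{k_i-1}\log\Big(1-\frac j{M_i}\Big)-\sum_{j=0}^{k_+-1}\log\Big(1-\frac jN\Big).$$
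Let $h(x)=(1-x)\log(1-x)+x$. For $x=k/m\le1/2$, the trapezoidal rule gives
$$\sum_{j=0}^{k-1}\log(1-j/m)=-mh(x)+x/2+\mathcal O(x^2+x/m).$$
Put $x_{d+1}=t$ and $\bar x=k_+/N=\sum_{i\le d+1}p_ix_i$. Since $t\sum_{i\le d+1}M_i^{-1}\le t^2\kappa^2$, the log-ratio equals
$$-\sum_{i=1}^{d+1}M_i\{h(x_i)-h(\bar x)\}+\frac12\Big(\sum_{i=1}^{d+1}x_i-\bar x\Big)+\mathcal O\{t^2(d+\kappa^2)\}.$$
The middle term is $dt/2+\mathcal O(\sum_i|x_i-t|)$. In the first term, expand about $\bar x$. The linear terms cancel, and $h''=1+\mathcal O(t)$ on $[0,2t]$. Finally, with $y_i=k_i-n\rho_i$,
$$\sum_{i=1}^{d+1}M_i(x_i-\bar x)^2=\sum_{i=1}^d\frac{y_i^2}{M_i}-\frac1N\Big(\sum_{i=1}^dy_i\Big)^2=t\chi^2.$$
Combining these estimates proves the claim. ∎

**Proof of Proposition 2.** (a) We may assume $t\le1/4$. Let $r$ be the density of $T$ with respect to the law of $T'$, and put $y=(x-t)/(1-t)$. Then $r(x)/r(t)=\{(1-y)_+e^y\}^{M-n}$, so
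$$1\ge r(x)/r(t)\ge1-(M-n)y^2\ge1-2M(x-t)^2.$$
Since $\mathsf Er(T')=1$, it follows that $1\le r(t)\le(1-2t)^{-1}$. Therefore
$$\mathcal H^2(T,T')\le\mathsf E\{r(T')-1\}^2\le C\{t^2+M^2\mathsf E(T'-t)^4\}\le Ct^2.$$
Theorem 1 of [12] implies that the relative entropy of $\mathrm{Bin}(m,x)$ with respect to $\mathrm{Poi}(mx)$ is at most $x^2/(1-x)$. Their squared Hellinger distance is thus at most $8x^2$ for all $x\in[0,1]$. Lemma 1 and subadditivity of $\mathcal H^2$ over products now give
$$\mathcal H(P_{\boldsymbol p},Q_{\boldsymbol p})\le\mathcal H(T,T')+(8d\,\mathsf ET^2)^{1/2}\le C\sqrt d\,t.$$

(b) With probability at least $1-8/n$, we have $|T-t|\le t/2$. Given such a value $T=x$, Lemma 2 places $\boldsymbol K+\boldsymbol U$ within $C\{\sum_i(n\rho_i)^{-1}\}^{1/2}$ of $\bigotimes_i\mathrm N(M_ix,M_ix(1-x))$.

By (2), changing the variances to $M_it(1-t)$ costs $C\sqrt d\,|x/t-1|$, whose mean is $\mathcal O(\sqrt{d/n})$. Replacing $T$ by its normal approximation costs $C/\sqrt n$. The resulting law is (5) with $\nu=1-t$.

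For $\boldsymbol L$, replace $N$ by $jN$, let $j\to\infty$, and use (a).

(c) Put $\varepsilon=\sqrt d\,t$. If $\varepsilon$ is bounded away from zero, use (b) and (4). Suppose that $\varepsilon\to0$. Let $f$ and $g$ be the densities of $\boldsymbol L+\boldsymbol U$ and $\boldsymbol K+\boldsymbol U$ after the map $\boldsymbol y\mapsto\boldsymbol z=(n\Sigma_{\boldsymbol p})^{-1/2}(\boldsymbol y-n\boldsymbol\rho)$. By (4), it suffices to prove
$$\|(g-f)/\varepsilon-D_{\boldsymbol 0}\|\to0.\tag{7}$$
Under $Q_{\boldsymbol p}$,
$$\sum_{i\le d}\mathsf E(x_i/t-1)^2=\kappa^2,\qquad \sum_{i\le d}\mathsf E|x_i-t|\le\varepsilon\kappa,\qquad \mathsf E\chi^2=d.$$
Also $\big||\boldsymbol z|-\chi\big|\le\kappa$, because $\Sigma_{\boldsymbol p}\succeq\operatorname{diag}(\boldsymbol\rho)$. By (b), $w(\boldsymbol z)=(d-|\boldsymbol z|^2)/(2\sqrt d)$ is bounded in $f$-probability. Proposition 1 therefore gives $(g/f-1)/\varepsilon-w\to0$ in $f$-probability.

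Choose sets $E$ with $\int_{E^c}f\to0$ on which this convergence is uniform and $|w|\le\kappa^{-1/2}$. By (b), the contribution of $E$ to (7) is at most $o(1)+C\sqrt\kappa$. The set $E^c$ also has vanishing probability under $g$ and $\phi_{\boldsymbol 0,1}$. By Cauchy–Schwarz and (a),
$$\frac1\varepsilon\int_{E^c}|g-f|\le\frac{\mathcal H(f,g)}\varepsilon\Big\{2\int_{E^c}(f+g)\Big\}^{1/2}\to0.$$
Likewise $\int_{E^c}|D_{\boldsymbol 0}|\to0$, since $\int w^2\phi_{\boldsymbol 0,1}=1/2$. This proves (7). ∎

**Proof of Proposition 3(a).** The upper bound follows from Proposition 2(a). For the equality we use the classical device of recycling draws.

Given $\boldsymbol K$, arrange the observed category labels in uniformly random order, subject to the last being a failure. This reproduces the law of the ordered sample. Now generate new draws. If $j$ distinct objects have appeared, repeat a uniformly chosen one of them with probability $j/N$; otherwise take the next object on the list. These draws are distributed as in sampling with replacement. Their $n$-th failure occurs no later than the use of the last listed object. Stopping there gives exactly $Q_{\boldsymbol p}$. ∎

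**Proof of Proposition 3(b).** Write $\delta=\delta(\mathscr N_b,\mathscr P_b)$.

*Upper bound.* If $\sqrt d\,t_b\to\infty$, there is nothing to prove. Suppose that it is bounded, and choose $\boldsymbol p\in\Theta_b$ maximizing $\|P_{\boldsymbol p}-Q_{\boldsymbol p}\|$. If $q/b\to\infty$, Proposition 2(a) and (4) show that this maximum is $o(\psi_d(t_b))$. If $q/b$ is bounded, so are the $\rho_i^{-1}$. Then $\kappa\to0$, and Proposition 2(c) applies with $t\le t_b$.

*Lower bound, step 1: localization.* Put
$$q_0=b(1+n^{-1/4}),\qquad \boldsymbol\rho_0=\frac{1-q_0}{dq_0}\boldsymbol 1,\qquad t_0=\frac n{Nq_0}\sim t_b,\qquad \varepsilon=\sqrt d\,t_0,$$
and $\Sigma_0=\operatorname{diag}(\boldsymbol\rho_0)+\boldsymbol\rho_0\boldsymbol\rho_0^\top$. The entries of $\boldsymbol\rho_0$ are eventually at least 2.

For $\boldsymbol h\in\mathbb R^d$, let $\boldsymbol\rho'=\boldsymbol\rho_0+(\Sigma_0/n)^{1/2}\boldsymbol h$. Round the $d+1$ category sizes with odds $\boldsymbol\rho'$ to integers with sum $N$, moving each by at most one. Call the resulting parameter $\boldsymbol p(\boldsymbol h)$. If this does not define an element of $\Theta_b$, use a fixed element instead.

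Let $\boldsymbol h\sim\mathrm N(0,vI_d)$ with $v$ bounded. Before rounding,
$$\sum_i(\rho_i'/\rho_{0i}-1)^2=\mathcal O_{\mathsf P}(d/n),\qquad q'/q_0=1+\mathcal O_{\mathsf P}(n^{-1/2}).$$
Since $Nb\ge2n$, with probability tending to one the rounding multiplies $\rho_i'$ by a common factor $1+\mathcal O(1/n)$ and an individual factor $1+\mathcal O\{1/(n\rho_{0i})\}$. Hence the fixed element is needed with vanishing probability.

Use $\Sigma_0\succeq\operatorname{diag}(\boldsymbol\rho_0)\succeq I_d$ and $|\Sigma_0^{-1/2}\boldsymbol\rho_0|\le1$. At $\boldsymbol p=\boldsymbol p(\boldsymbol h)$, each of
$$\kappa,\qquad \big|\sqrt n\,\Sigma_0^{-1/2}(\boldsymbol\rho-\boldsymbol\rho_0)-\boldsymbol h\big|,\qquad \|\Sigma_0^{-1/2}(\Sigma_{\boldsymbol p}-\Sigma_0)\Sigma_0^{-1/2}\|_F,\qquad \sqrt d\,|t/t_0-1|$$
is then $\mathcal O_{\mathsf P}(\sqrt{d/n})$.

Let $f_{\boldsymbol h}$ and $g_{\boldsymbol h}$ be the densities of $\boldsymbol L+\boldsymbol U$ and $\boldsymbol K+\boldsymbol U$ at $\boldsymbol p(\boldsymbol h)$, after the fixed map $\boldsymbol y\mapsto(n\Sigma_0)^{-1/2}(\boldsymbol y-n\boldsymbol\rho_0)$. Proposition 2(b) and (2) give
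$$\mathsf E\|f_{\boldsymbol h}-\phi_{\boldsymbol h,1}\|+\mathsf E\|g_{\boldsymbol h}-\phi_{\boldsymbol h,1-t_0}\|\to0.\tag{8}$$
If $\varepsilon\to0$, then (7) also gives
$$\mathsf E\|(g_{\boldsymbol h}-f_{\boldsymbol h})/\varepsilon-D_{\boldsymbol h}\|\to0.\tag{9}$$
To pass from the standardization in (7) to the present one, approximate $D_{\boldsymbol 0}$ by the difference quotient in (3) with $u$ fixed, apply (2) to its two terms, and then let $u\to0$. Expectations may be taken because $\|g_{\boldsymbol h}-f_{\boldsymbol h}\|\le C\varepsilon$ for every $\boldsymbol h$.

Rounding inverts the jittering, so there is a kernel $\mathcal K$ on $\mathbb R^d$ with
$$\sup_{\boldsymbol h}\|\mathcal Kf_{\boldsymbol h}-g_{\boldsymbol h}\|\le\delta+\varepsilon/n.\tag{10}$$

*Step 2: a Gaussian bound.* For every kernel $\mathcal K'$ and every $s\in(0,1/2]$,
$$\mathsf E\|\mathcal K'\phi_{\boldsymbol h,1}-\phi_{\boldsymbol h,1-s}\|\ge\psi_d\Big(\frac{sv}{v+1}\Big).\tag{11}$$
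Indeed, consider covering $\boldsymbol h$ by a ball of prescribed radius. In each Gaussian experiment the best center is the posterior mean. The posterior variances are $v/(v+1)$ and $v(1-s)/(v+1-s)$. The second divided by the first is at most $1-sv/(v+1)$. Optimizing the radius proves (11).

If $\varepsilon$ is bounded away from zero, (8), (10) and (11) give $\delta\ge\psi_d(t_0v/(v+1))-o(1)$. This tends to one if $\varepsilon\to\infty$. For bounded $\varepsilon$, use the Lipschitz property of $\psi_d$ and let $v\to\infty$.

*Step 3: iteration when $\varepsilon\to0$.* The error in (8) may now be much larger than $\delta$, so we amplify $\delta$ by iterating the kernel. Fix $u\in(0,1/4)$ and let $k=\lfloor u/\varepsilon\rfloor$. By (10) and part (a), $\|\mathcal Kf_{\boldsymbol h}-f_{\boldsymbol h}\|\le C\varepsilon$. Hence $\|\mathcal K^jf_{\boldsymbol h}-f_{\boldsymbol h}\|\le Cu$ for all $\boldsymbol h$ and all $j\le k$.

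Put $a=\sqrt{u/d}$. The density $\phi_{\boldsymbol h,1+a}$ is the average of $\phi_{\boldsymbol h+\boldsymbol\xi,1}$ over $\boldsymbol\xi\sim\mathrm N(0,aI_d)$. Applying (8) with prior variances $v$ and $v+a$ shows that $\mathcal K^j$ moves each of $\phi_{\boldsymbol h,1}$ and $\phi_{\boldsymbol h,1+a}$ by at most $Cu+o(1)$ in expected norm. By (3), $D_{\boldsymbol h}$ is within $C\sqrt u$ of $(\phi_{\boldsymbol h,1}-\phi_{\boldsymbol h,1+a})/\sqrt u$. Thus
$$\max_{j\le k}\mathsf E\|\mathcal K^jD_{\boldsymbol h}-D_{\boldsymbol h}\|\le C\sqrt u+o(1).$$
Insert this bound, (9) and (10) into $\mathcal K^kf_{\boldsymbol h}-f_{\boldsymbol h}=\sum_{j<k}\mathcal K^j(\mathcal Kf_{\boldsymbol h}-f_{\boldsymbol h})$. The result is
$$\mathsf E\|\mathcal K^kf_{\boldsymbol h}-f_{\boldsymbol h}-uD_{\boldsymbol h}\|\le u\delta/\varepsilon+Cu^{3/2}+o(1).$$
By (3), (4), (8), and (11) with $s=u/\sqrt d$, the left side is at least $u\|D_{\boldsymbol 0}\|v/(v+1)-Cu^2-o(1)$. Therefore
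$$\frac\delta\varepsilon\ge\frac{c_d}{\sqrt d}\,\frac v{v+1}-C\sqrt u-o(1).$$
Let $u\to0$ and $v\to\infty$, and use (4). ∎

**Proof of Proposition 3(c).** By part (b), we may assume that $d/n$ is bounded away from zero. In this proof, implied constants may depend on the sequence and on the fixed number $R$ below. Put $\omega^2=1/n+2/d\asymp1/n$. The claimed value is $2\Phi\{t_b/(2\omega)\}-1$.

*Upper bound.* We may assume $t_b=\mathcal O(n^{-1/2})$, since otherwise the claimed value tends to one along a subsequence. Then $d/(Nb)\to0$. Set
$$t_*=(Nb)^{-1/2},\qquad \theta=\frac d{d+2n},\qquad a(x)=1-\theta x\,\mathbf 1_{\{x\ge t_*\}}.$$
Note that $\sqrt d\,t_*\to0$.

Define a kernel as follows. Given $\boldsymbol L$, generate $T'$ by Lemma 1(ii), and put $a=a(T')$. If $T'<t_*$, return $\boldsymbol L$. Otherwise return the vector with coordinates
$$\big[a(L_i+V_i+1/6)-1/6\big],$$
where the $V_i$ are independent copies of $V$ from Lemma 2.

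Take any sequence $\boldsymbol p\in\Theta_b$. If $t<t_*/2$, the kernel returns $\boldsymbol L$ with probability tending to one, and its error vanishes by Proposition 2(a).

Suppose that $t\ge t_*/2$. For $x\in[t/2,3t/2]$,
$$\sum_{i\le d}\Big\{\frac1{(M_ix)^2}+\frac{x^2}{M_ix}\Big\}\le\frac{Cd}{Nb}\to0.$$
Let $\Xi(x,\boldsymbol w)=([\Psi(M_ix,w_i)])_{i\le d}$, and let $\boldsymbol Z\sim\mathrm N(0,I_d)$ be independent of $T,T'$. Observe that
$$a\{\Psi(\lambda,w)+1/6\}-1/6=\Psi(a\lambda,\sqrt a\,w).$$
By Lemma 2, $\boldsymbol K$ and the output of the kernel are within $o(1)$ in total variation of $\Xi(T,\sqrt{1-T}\,\boldsymbol Z)$ and $\Xi(aT',\sqrt a\,\boldsymbol Z)$, respectively.

We have $t\to0$ and $t\sqrt{d/n}\to0$. By Lemma 1(iii), a change of variables and (2), the two arguments of $\Xi$ are within $o(1)$ of
$$\mathrm N(t,t^2/n)\otimes\mathrm N(0,(1-t)I_d)\quad\text{and}\quad \mathrm N(t-\theta t^2,t^2/n)\otimes\mathrm N(0,(1-\theta t)I_d).$$
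The indicator in $a$ does not affect this conclusion. If $t>2t_*$, it equals one with probability tending to one. If $t\le2t_*$, then $(\sqrt d+\sqrt n)t\to0$, so the factor $a$ has a vanishing effect on either side of $t_*$.

The log-likelihood ratio of these two Gaussian laws is asymptotically normal, with variance
$$n\theta^2t^2+d(1-\theta)^2t^2/2+o(1)=t^2/\omega^2+o(1)$$
and mean minus half that variance. Their distance is thus $2\Phi\{t/(2\omega)\}-1+o(1)$. Since $t\le t_b$, the upper bound follows.

*Lower bound.* We may assume that $\sqrt n\,t_b$ is bounded away from zero. Fix $R>1$ and set
$$M=\max(\lceil Nb\rceil,\lceil n^{5/4}\rceil),\quad t=\frac nM,\quad m=\min(d-1,\lfloor R/t^2\rfloor),\quad \mu=\frac N{2m},\quad \alpha=\frac t{\log n}.$$
Since $N\ge2n/b\ge8nd$, we have $M=o(N)$. Also $mt^2\asymp1$, $\sqrt n=\mathcal O(m)$, $m=\mathcal O(n)$ and $n=\mathcal O(\mu t)$. Put $\omega_m^2=1/n+2/m\asymp t^2$.

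Let $\xi_1,\dots,\xi_m$ be independent gamma variables with shape $\mu\alpha$ and rate $\alpha$. Give category $i\le m$ the size $\lceil\xi_i\rceil$. Give categories $m+1,\dots,d-1$ the size $\lceil Nb\rceil$, and put the remaining non-failures in category $d$. With probability tending to one, all $\xi_i\ge\mu/2\ge Nb$ and $M_d\ge N/5$, so the parameter lies in $\Theta_b$. The complementary event changes success probabilities by $o(1)$.

The decision problem is to cover $\boldsymbol\xi$ by a ball of squared radius $m\mu e^{-t/2}/(\alpha+t)$. The volume $v$ of this ball satisfies
$$\log v=\frac m2\Big(\log\frac{2\pi e\mu}{\alpha+t}-\frac t2\Big)+\mathcal O(\log m).\tag{12}$$

In $\mathscr P_b$, use the center $\hat\xi_i=(\mu\alpha+K_i)/(\alpha+T)$. Then
$$(\alpha+T)(\hat\xi_i-\xi_i)=(K_i-M_iT)+\alpha(\mu-\xi_i)+T(M_i-\xi_i).$$
Given $T\sim t$, the errors are independent and identically distributed, with mean square
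$$\frac\mu{\alpha+T}\Big\{1-\frac{T^2}{\alpha+T}+o(t)\Big\}=\frac\mu{\alpha+T}\{1-t+o(t)\}.$$
The binomial term dominates, so their standardized moments converge to those of a normal variable. By the conditional central limit theorem and Lemma 1(iii),
$$\log\frac{(\alpha+t)|\hat{\boldsymbol\xi}-\boldsymbol\xi|^2}{m\mu}\quad\text{is asymptotically }\mathrm N(-t,\omega_m^2).$$
The success probability is therefore $\Phi\{t/(2\omega_m)\}+o(1)$.

In $\mathscr N_b$, replace the Poisson means $\lceil\xi_i\rceil T'$ by $\xi_iT'$ for $i\le m$. The squared Hellinger cost is $\mathcal O(mt/\mu)=o(1)$. Let $\bar Q$ be the marginal law of $(T',\boldsymbol L)$ when, in addition, $M_d$ is frozen at its value $\bar M$ for $\boldsymbol\xi=\mu\boldsymbol 1$. Let $\Lambda$ be the logarithm of the joint density of $(\boldsymbol\xi,T',\boldsymbol L)$ with respect to Lebesgue measure times $\bar Q$. Any data-dependent set of volume $v$ covers $\boldsymbol\xi$ with probability at most
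$$\mathsf P(\Lambda\ge-\log v-m^{1/4})+e^{-m^{1/4}},\tag{13}$$
as one sees by integrating the density over the part of the set where $\Lambda<-\log v-m^{1/4}$.

By conjugacy, $\Lambda=\sum_{i\le m}\log\pi_i(\xi_i)+\Lambda_d$, where $\pi_i$ is the gamma density with shape $s_i=\mu\alpha+L_i$ and rate $\alpha+T'$. The term $\Lambda_d$ is the Poisson log-likelihood ratio of category $d$, so
$$\Lambda_d=\mathcal O_{\mathsf P}\{1+t(M_d-\bar M)^2/N\}=\mathcal O_{\mathsf P}(\log n).$$
Given $(T',L_1,\dots,L_m)$, the $\xi_i$ are independent with densities $\pi_i$. Since $s_i\ge\mu\alpha\to\infty$, the variable $\log\pi_i(\xi_i)$ has variance $1/2+o(1)$, bounded third absolute central moment, and mean
$$\log(\alpha+T')-\tfrac12\log(2\pi es_i)+\mathcal O(1/s_i).$$
Given $T'$, the ratios $s_i/\{\mu(\alpha+T')\}$ are independent. They have mean one and variance at most $1/(\mu\alpha)=\mathcal O(n^{-1}\log n)$, and they are bounded below by $\alpha/(\alpha+T')$. By Taylor's formula, the sum of their logarithms is $\mathcal O_{\mathsf P}(\log^3n)=o_{\mathsf P}(\sqrt m)$. Consequently,
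$$\frac2m\Lambda+\log\frac{2\pi e\mu}{\alpha+t}\quad\text{is asymptotically }\mathrm N(0,\omega_m^2).$$
By (12) and (13), no rule in $\mathscr N_b$ has success probability above $\Phi\{-t/(2\omega_m)\}+o(1)$. Hence
$$\delta(\mathscr N_b,\mathscr P_b)\ge2\Phi\{t/(2\omega_m)\}-1-o(1).$$
Finally, $\omega_m^2/t^2\le\omega^2/t_b^2+2/R+o(1)$. Let $R\to\infty$. ∎

The last proof needs a testing problem that detects skewness. Define prior weights by $w_0+w_1=1$ and $w_0\phi(0)=w_1\phi(1)$. Put $G(h)=w_0/2+w_1\Phi(h)$.

**Lemma 3.** Let $\sigma_0=\sigma$, $\sigma_1=\sigma+\mathcal O(1)$ and $h=(\mu_1-\mu_0)/\sigma_1$. Suppose that $\eta=|h-1|+1/\sigma$ is sufficiently small.

(i) The Bayes success probability for $\mathrm N(\mu_0,\sigma_0^2)$ against $\mathrm N(\mu_1,\sigma_1^2)$ is $G(h)+\mathcal O(\eta^2)$. For any two normal laws on $\mathbb R$, this probability cannot increase when both variances are multiplied by the same factor greater than one.

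(ii) Suppose that two laws on $\mathbb Z$ satisfy, for $z=(k-\mu_j)/\sigma_j$ with $|z|\le\sigma^{1/3}$,
$$P_j(k)=\frac{\phi(z)}{\sigma_j}\exp\Big\{\alpha z+\frac\gamma6H_3(z)+\mathcal O\Big(\frac{1+z^4}{\sigma^2}\Big)\Big\},\qquad j=0,1,\tag{14}$$
where $\alpha,\gamma=\mathcal O(1/\sigma)$. Then the rule that chooses $j=1$ when $k>\mu_0$ has success probability $G(h)+w_0\phi(0)\gamma/6+\mathcal O(\eta^2)$.

**Proof.** (i) The rule with threshold $\mu_0$ has success probability $G(h)$. Let $f_0,f_1$ be the two densities. At $\mu_0+\sigma z$,
$$\log(w_1f_1/w_0f_0)=z+\mathcal O\{\eta(1+z^2)\}.$$
So this rule differs from the Bayes rule only where $|z|\le C\eta$ or $|z|\ge c/\eta$. Each region contributes $\mathcal O(\eta^2)$.

Inflating both variances is equivalent to bringing the means closer. The Bayes error is the integral over $y>0$ of the length of $\{w_0f_0>y\}\cap\{w_1f_1>y\}$. These sets are intervals centered at the means, so their overlap cannot decrease.

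(ii) Expand the exponential in (14) and sum by the midpoint rule. The window has mass $1+\mathcal O(\sigma^{-2})$, and with $z_j=(\lfloor\mu_0\rfloor+1/2-\mu_j)/\sigma_j$,
$$P_j(k\le\mu_0)=\Phi(z_j)-\phi(z_j)\{\alpha+\gamma(z_j^2-1)/6\}+\mathcal O(\sigma^{-2}).$$
Here $z_0=\mathcal O(1/\sigma)$ and $z_1=z_0-h+\mathcal O(\sigma^{-2})$. The success probability is therefore
$$G(h)+w_0\phi(0)(z_0-\alpha+\gamma/6)+w_1\phi(1)(\alpha-z_0)+\mathcal O(\eta^2).$$
The choice of weights cancels the terms in $z_0$ and $\alpha$. ∎

**Proof of Proposition 4.** On $\Theta_b$ we have $\kappa^2\le2A^2$. Jittering in one direction and rounding in the other, Proposition 2(b) gives
$$\Delta(\mathscr P_b,\mathscr Q_b^{\rm c})\le CA,\qquad \Delta(\mathscr N_b,\mathscr Q_b)\le CA.\tag{15}$$
Part (a) follows from Proposition 3(a) and the triangle inequality. Under the assumptions of (c), $d/n\to0$ and $A=o(\psi_d(t_b))$, so (c) follows from Proposition 3(a,b).

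For (b), it suffices to prove
$$\min\{\delta(\mathscr Q_b,\mathscr P_b),\delta(\mathscr Q_b^{\rm c},\mathscr P_b)\}\ge c\min(1,A).\tag{16}$$
Indeed, Proposition 3(b) holds along every sequence. Hence there is a universal $c_0>0$ such that $\delta(\mathscr N_b,\mathscr P_b)\ge\psi_d(t_b)/2$ whenever $d\le c_0n$. In that case (4) and (15) give $\delta(\mathscr Q_b,\mathscr P_b)\ge c\min(1,B)-CA$, which together with (16) yields the claim. If $d>c_0n$, then $A\ge\sqrt{c_0}$ and (16) is enough.

To prove (16), take a large universal constant $L_0$, and then $n_0$ large in terms of $L_0$. Put $\beta=\max(b,L_0/n)$ and $a_0=\lceil N\beta\rceil$.

*The case $d\ge2$.* Let $m=\lceil\epsilon\min(d,n\beta)\rceil$, where $\epsilon\le1/4$ is a small universal constant. Then $2m\le d$. Form $m$ pairs of categories, each pair containing $D=3a_0$ objects. Give every other non-failure category $\lceil Nb\rceil$ objects.

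Since $b\le1/(4d)$ and $n\ge n_0$, this leaves $M\ge N/2$ failures. Thus $t\le1/4$, and $\lambda:=Dt\asymp n\beta=\mathcal O(n)$. Set
$$\bar\sigma^2=\tfrac29\lambda(1-t),\qquad a_1=a_0+\lceil\bar\sigma/t\rceil\le2a_0,\qquad \theta_j=a_j/D.$$
Then $\theta_0=1/3$ and $\theta_1=1/3+\mathcal O(\lambda^{-1/2})$.

Independently for each pair, choose $j\in\{0,1\}$ with probabilities $w_0,w_1$, and give its two categories the sizes $a_j$ and $D-a_j$. All these parameters lie in $\Theta_b$. A decision is successful if it identifies at least $\ell$ of the $m$ choices, where $\ell$ is fixed below. Let $S_1,\dots,S_m$ be the observed pair totals.

In $\mathscr P_b$, the pairs are independent given $T$, with $\mathrm{Bin}(D,T)$ totals. Given a total $s$, the first count has mass function
$$\frac{\mathrm{Bin}(k;a_j,x)\,\mathrm{Bin}(s-k;D-a_j,x)}{\mathrm{Bin}(s;D,x)},\qquad x=s/D.$$
Put $u=s/\lambda-1$. For $|u|\le c$, three applications of (6) give (14) with
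$$\mu_j=\theta_js,\qquad \sigma_j^2=\theta_j(1-\theta_j)s(1-x),\qquad \alpha=0,\qquad \gamma=\frac{1-2x}{3\sigma_0}.$$
Let $r(s)$ be the success probability of the threshold rule for this pair.

In the normal experiments, use (5). The joint law of $\tau$, the pair totals and the unpaired coordinates does not depend on the choices. Given these variables, the first coordinates of the pairs are independent, with laws $\mathrm N(\theta_js,\nu\lambda\theta_j(1-\theta_j))$. The posterior of the choices is therefore a product measure.

Let $r'(s)$ be the Bayes success probability for one pair when $\nu=1-t$. By Lemma 3(i), the corresponding probability for $\nu=1$ is at most $r'(s)$.

At $s=\lambda$, the discrete problem and the normal problem with $\nu=1-t$ have the same value $h_0=1+\mathcal O(\lambda^{-1/2})$ of $h$. In both, $h$ is a smooth function of $u$. Lemma 3 gives
$$r(s)=G(h_0)+\frac{w_0\phi(0)(1-2t)}{18\bar\sigma}+\zeta u+\mathcal O(u^2+1/\lambda),$$
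$$r'(s)=G(h_0)+\zeta'u+\mathcal O(u^2+1/\lambda),$$
where $\zeta,\zeta'=\mathcal O(1)$ do not depend on $s$. These estimates remain true for $|u|>c$, since probabilities are bounded.

In all three experiments, $\mathsf Eu=\mathcal O(1/\lambda)$ and $\mathsf Eu^2=\mathcal O(1/\lambda+1/n)=\mathcal O(1/\lambda)$. Put $R=\mathsf E\{r(S_1)\mid T\}$ and $R'=\mathsf E\{r'(S_1)\mid\tau\}$. For large $L_0$, both means are close to $G(1)\in(0,1)$, and
$$\mathsf ER-\mathsf ER'\asymp\lambda^{-1/2},\qquad \operatorname{Var}R+\operatorname{Var}R'\le C/\lambda.\tag{17}$$

Let $\ell=\lceil m\mathsf ER'\rceil$ and $J(y)=\mathsf P\{\mathrm{Bin}(m,y)\ge\ell\}$. The threshold rules succeed in $\mathscr P_b$ with probability $\mathsf EJ(R)$. Under a product posterior, the coordinatewise Bayes rule stochastically maximizes the number of correct guesses. So every rule in the normal experiment succeeds with probability at most $\mathsf EJ(R')$.

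We have $J'(y)=m\,\mathrm{Bin}(\ell-1;m-1,y)$. On a fixed neighborhood of $G(1)$, Stirling's formula gives $|J'|\le C\sqrt m$ and $|J''|\le C(m-1)$. Since $m=\mathcal O(\lambda)$, it also gives $J'\ge c\sqrt m$ between $\mathsf ER'$ and $\mathsf ER$. As $0\le J\le1$, and $J$ is linear when $m=1$, it follows that
$$|J(y)-J(y_0)-J'(y_0)(y-y_0)|\le C(m-1)(y-y_0)^2$$
for $y\in[0,1]$ and $y_0\in\{\mathsf ER,\mathsf ER'\}$. By (17) and $m-1\le C\epsilon\lambda$,
$$\mathsf EJ(R)-\mathsf EJ(R')\ge c\sqrt{m/\lambda}-C(m-1)/\lambda\ge(c-C\sqrt\epsilon)\sqrt{m/\lambda}.$$
Fix $\epsilon$ so that $c-C\sqrt\epsilon>0$. If $\beta=b$, then $m/\lambda\ge c\min(1,A^2)$. Otherwise $m/\lambda\ge c/L_0$. This proves (16) for $d\ge2$.

*The case $d=1$.* When $M_1=a$, the law in $\mathscr Q_b^{\rm c}$ has mean $\mu(a)=na/(N-a)$ and variance $\sigma^2(a)=(1-t)np_1/q^2$. Let $a_1$ be the least integer with $\mu(a_1)\ge\mu(a_0)+\sigma(a_0)$. Take $\mu_j=\mu(a_j)$ and $\sigma_j=\sigma(a_j)$.

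Then $\sigma_0^2\asymp n\beta$, and both $a_1/a_0$ and $h$ equal $1+\mathcal O(1/\sigma_0)$. Both parameters lie in $\Theta_b$ and satisfy $q\ge1/2$ and $t\le1/4$. By (1),
$$P_{\boldsymbol p}(k)=\frac n{n+k}\,\frac{\mathrm{Bin}(k;M_1,t)\,\mathrm{Bin}(n;M,t)}{\mathrm{Bin}(n+k;N,t)}.$$
Applying (6) gives (14) with
$$\gamma=\frac{(1-2t)(1+p_1)}{q\sigma_0}\ge\frac1{2\sigma_0}.$$
The coefficient $\alpha$ is a smooth bounded function of $(p_1,t)$ divided by $\sigma_0$. Between the two hypotheses, both coefficients change by $\mathcal O(\sigma_0^{-2})$, which the remainder in (14) absorbs.

By Lemma 3, the threshold rule in $\mathscr P_b$ beats every rule in either normal experiment by at least $c/\sigma_0-C/\sigma_0^2\ge c\min(1,A)$. This proves (16) and completes the proof. ∎
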